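# Existence and Uniqueness of D-Trace Losses for Differential Network Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The D-trace loss estimates the difference of two precision matrices without estimating either of them, and it remains valid when the data are not normal. In this paper, we determine which statistical models have a loss of this kind. We prove that the difference of natural parameters in a regular exponential family has a nondegenerate, distribution-free pairwise loss if and only if the variance function is quadratic. One formula then gives such a loss in every dimension. For precision matrices, the D-trace loss is the only one, up to scale and terms free of the parameter. We also show that trusting the model and using the whole sample at once does not remove the obstruction for standard non-Gaussian networks. In Ising, Potts and polynomial models with $p$ nodes and $s$ changed edges, an exactly unbiased loss needs a sample size of order at least $\min(p,e^{cs})$ to have bounded sandwich variance. Order $s^{1/2}$ suffices in the normal model.

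## 1. Introduction

Many genomic studies ask how a network of interactions is rewired between two conditions. The networks may be dense even when the rewiring is sparse, so it is attractive to estimate the change alone. Suppose that $X_1,\ldots,X_{n_X}$ and $Y_1,\ldots,Y_{n_Y}$ are independent samples in $\mathbb R^p$ with covariance matrices $\Sigma_X$ and $\Sigma_Y$. The differential network is $\Delta^*=\Sigma_Y^{-1}-\Sigma_X^{-1}$. Zhao et al. (2014) estimated it from the identity $\Sigma_X\Delta^*\Sigma_Y=\Sigma_X-\Sigma_Y$. Building on Zhang & Zou (2014), Yuan et al. (2017) introduced the D-trace loss, which for symmetric $\Delta$ is

$$L_D(\Delta;\Sigma_X,\Sigma_Y)=\tfrac12\operatorname{tr}(\Delta\Sigma_X\Delta\Sigma_Y)-\operatorname{tr}\{\Delta(\Sigma_X-\Sigma_Y)\};$$

see also Jiang et al. (2018). For centred data, its sample version is the average over all pairs $(X_i,Y_j)$ of

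$$\ell_D(\Delta;x,y)=\tfrac12(x^\top\Delta y)^2-x^\top\Delta x+y^\top\Delta y. \tag{1}$$

This loss contains no parameter for either network. Its expectation is minimized at $\Delta^*$ for all distributions with the given covariances, which is why Yuan et al. (2017) need tail conditions but not normality.

Later work has established minimax rates (Zhao et al., 2024) and has adapted the loss to copula models (Xu & Gu, 2016), latent variables (Na et al., 2021) and spectral densities (Hellstern et al., 2026). In each case the target is still a difference of two inverse matrices. Other Markov networks have mainly been treated through the density ratio (Fazayeli & Banerjee, 2016; Liu et al., 2017; Kim et al., 2021), under conditions that limit the size of that ratio. Gangrade et al. (2020) showed that detecting sparse changes in Ising models can be as hard as learning the whole model. These results do not say which models have an analogue of (1), or whether (1) could be replaced by a better loss of the same kind.

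In this paper, we answer both questions. An analogue of (1) exists exactly for the exponential families with quadratic variance function, a class introduced in one dimension by Morris (1982). The loss that we construct contains the D-trace loss and the Mantel–Haenszel method as special cases. For precision matrices there is no other choice. Finally, we prove an exponential lower bound for losses that are only required to be unbiased within the model.

Section 2 defines direct losses and gives the construction. Section 3 states the main results, Section 4 gives examples, and Section 5 discusses extensions. The proofs are in the Appendix.

## 2. Methods

### 2.1. Direct loss functions

Consider densities $f_\theta(x)=\exp\{\theta^\top T(x)-k(\theta)\}$ with respect to a measure on $\mathcal X$. We assume throughout that the family is minimal and regular, so the natural parameter space $\Theta\subset\mathbb R^d$ is open and convex. After removing a null set, we may assume that $T(\mathcal X)$ lies in the convex support of $T$.

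The mean $m(\theta)=\nabla k(\theta)$ is an analytic diffeomorphism from $\Theta$ onto the interior $M$ of the convex hull of $T(\mathcal X)$ (Barndorff-Nielsen, 1978, Ch. 9). We write $\theta(m)$ for its inverse and $V(m)=\nabla^2k\{\theta(m)\}$ for the variance function. We call $V$ *quadratic* if its entries are polynomials in $m$ of degree at most two.

Let $\mathcal P$ be the set of finitely supported distributions on $\mathcal X$ under which the mean of $T$ lies in $M$. For $P,Q\in\mathcal P$, put

$$\mu=E_PT,\quad \nu=E_QT,\quad \theta_X=\theta(\mu),\quad\theta_Y=\theta(\nu),\quad \delta^*=\theta_Y-\theta_X .$$

The difference $\delta^*$ ranges over the open convex set $\mathcal D=\Theta-\Theta$. In the centred normal family, $T(x)=-xx^\top/2$ and $\theta$ is the precision matrix. Then $\delta^*=\Delta^*$, with $\Sigma_X$ and $\Sigma_Y$ read as second-moment matrices.

**Definition 1.** Let $\ell(\delta;x,y)$ be twice continuously differentiable in $\delta\in\mathcal D$, and let $X\sim P$ and $Y\sim Q$ be independent. We call $\ell$ a *direct loss* if

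- (L1) for all $P,Q\in\mathcal P$, the gradient of $E\,\ell(\delta;X,Y)$ vanishes at $\delta^*$;
- (L2) for at least one pair with $P=Q$, the Hessian of $E\,\ell(\delta;X,Y)$ at $\delta=0$ is nonsingular.

The definition does not require convexity, and it places no restriction on how $\ell$ depends on the observations. That dependence is nevertheless forced. We call a function of $(\mu,\nu)$ *bi-affine* if it is affine in each argument.

**Lemma 1.** *If $\ell$ satisfies (L1), then $\ell(\delta;x,y)=L\{\delta;T(x),T(y)\}+c_0(x,y)$, where $L(\delta;\mu,\nu)$ is bi-affine with coefficients that are twice continuously differentiable in $\delta$.*

We drop $c_0$ from now on. The average of $\ell$ over all pairs is then $L$ evaluated at the two sample means of $T$. Its expectation is $L(\delta;\mu,\nu)$ whenever the two samples are independent of each other, whether or not the distributions have finite support.

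### 2.2. Construction of the loss

For $\eta\in\Theta$ and $\mu,\nu\in\mathbb R^d$, define the inner product of Pearson residuals

$$F(\eta;\mu,\nu)=\{\mu-m(\eta)\}^\top V\{m(\eta)\}^{-1}\{\nu-m(\eta)\}.$$

Our construction rests on a reflection symmetry of this function.

**Lemma 2.** *Suppose that $V$ is quadratic and $\mu,\nu\in M$. If $\eta,\eta'\in\Theta$ satisfy $\eta+\eta'=\theta(\mu)+\theta(\nu)$, then $F(\eta;\mu,\nu)=F(\eta';\mu,\nu)$.*

For quadratic $V$ and $\delta\in\mathcal D$, we may therefore set

$$L_V(\delta;\mu,\nu)=F\{\theta(\mu)+\delta/2;\mu,\nu\}=F\{\theta(\nu)-\delta/2;\mu,\nu\}. \tag{2}$$

Both expressions are defined for $(\mu,\nu)$ in a product of two nonempty open sets. The first is affine in $\nu$ and the second is affine in $\mu$. Hence $L_V$ has a unique bi-affine extension to all $(\mu,\nu)$, which agrees with the first expression wherever that is defined. Interpolation at fixed affinely independent points shows that its coefficients are analytic in $\delta$.

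The extension can be evaluated at sample means on the boundary of $M$, such as singular sample covariance matrices, where the separate maximum likelihood estimates do not exist.

## 3. Theoretical Properties

### 3.1. The quadratic variance condition

**Theorem 1.** *A minimal regular exponential family has a direct loss if and only if its variance function is quadratic. In that case $L_V\{\delta;T(x),T(y)\}$ is a direct loss, and for all $\mu,\nu\in M$:*

*(a) $\delta^*$ is the only stationary point and the unique minimizer of $L_V(\cdot\,;\mu,\nu)$ on $\{\delta:\theta_X+\delta\in\Theta\}$;*

*(b) the Hessian of $L_V(\cdot\,;\mu,\nu)$ at $\delta^*$ is positive definite.*

The theorem covers the six families of Morris (1982), the Wishart families on symmetric cones (Casalis, 1991), the $2d+4$ simple quadratic types (Casalis, 1996), and their products. The proof does not use any list of families.

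When $d=1$, the result reflects the classical fact that a Riccati equation $m'=V(m)$ has a linear fractional flow. Necessity is harder when $d>1$. Condition (L1) gives only $V=A^{-1}H$ for an affine matrix $A$ and a quadratic matrix $H$, and $A$ need not be constant. Example 4 shows that the conclusion fails if the loss is replaced by an estimating equation.

For networks with product interactions, Theorem 1 singles out the normal distribution. Let $h$ be a symmetric measure on $\mathbb R$ that is not concentrated at zero. Consider densities proportional to $\exp(-x^\top\Omega x/2)$ with respect to $h^{\otimes p}$. If $|x|$ is constant under $h$, we omit the diagonal of $\Omega$; this is the Ising model.

**Corollary 1.** *Suppose that this family is regular and $p\ge4$. It has a direct loss if and only if it is the centred normal family.*

### 3.2. Uniqueness

A single covariance matrix has many consistent losses, since every Bregman divergence gives one (Savage, 1971). A difference of precision matrices has only one.

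**Theorem 2.** *In the centred normal family with $p\ge2$, every loss satisfying (L1) has the form*

$$\ell(\Delta;x,y)=c\,\ell_D(\Delta;x,y)+c_0(x,y)$$

*for a constant $c$.*

Thus the Hessian $(\Sigma_X\otimes\Sigma_Y+\Sigma_Y\otimes\Sigma_X)/2$, on which the irrepresentability condition of Yuan et al. (2017) is based, is common to all direct losses up to scale. The assumption $p\ge2$ is needed. When $p=1$, the derivative of (1) may be multiplied by any smooth positive function of $\Delta$.

### 3.3. Variance bounds for model-based losses

One might give up validity outside the model. Pairwise losses then always exist, an example being the conditional likelihood loss $\log[1+\exp\{\delta^\top T(x)-\delta^\top T(y)\}]$ (Liang & Qin, 2000). One might also allow any function of all $N=n_X+n_Y$ observations. We now make both concessions.

Let each of $p\ge2$ nodes take values in a set $\mathcal A$, with features $t=(t_1,\ldots,t_q)$. The statistic $T(x)$ lists all $t_a(x_j)$ and all $t_a(x_j)t_b(x_l)$ with $j<l$. The two samples are drawn from $f_X=f_{\theta_X}$ and $f_Y=f_{\theta_Y}$. We consider two settings.

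- (F) The set $\mathcal A$ is finite, $|t_a|\le1$ for all $a$, and $t_1$ takes $\kappa\ge2$ values. In both populations, each value of each $t_1(x_j)$ has conditional probability at least $\epsilon$ given the other nodes. Put $\pi=(2\kappa)^N\exp(-\epsilon^2p/4)$.
- (C) The set $\mathcal A$ is an open interval, the base measure has a Lebesgue density, $t$ is real analytic, $q\ge2$ and $N\le p/2$. Put $\pi=0$.

Setting (F) includes Ising and Potts models. Setting (C) includes polynomial and trigonometric features.

Let $I$ be any set of coordinates of $\delta$, with the other coordinates held at their true values. For instance, $I$ may be the support of $\delta^*$. A statistic $g(\delta_I)\in\mathbb R^I$, such as the gradient of a loss, is *unbiased* if

$$E_{\theta,\theta+\delta}\,g(\delta_I)=0\quad\text{for all }(\theta,\delta_I)\text{ near }(\theta_X,\delta_I^*).$$

We call $g$ *regular* if $J=\operatorname{cov}\{g(\delta_I^*)\}$ is finite and $(\delta_I,\delta_I')\mapsto E_{\theta_X,\theta_X+\delta'}\,g(\delta_I)$ is differentiable at the true value, with a nonsingular derivative $\Gamma$ in the first argument. Its sandwich variance is $W=\Gamma^{-1}J\Gamma^{-\top}$.

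**Theorem 3.** *Let $\rho=\int(f_Xf_Y)^{1/2}$, and let $\tau_e$ be the mean of $T_e^2$ at the parameter $(\theta_X+\theta_Y)/2$. Under (F) or (C), every regular unbiased $g$ satisfies*

$$W_{ee}\ge\frac1{N^2(\tau_e\rho+\pi)}\qquad(e\in I).$$

*If the eigenvalues of $\nabla^2k$ are at least $\lambda$ on the segment from $\theta_X$ to $\theta_Y$, then $\rho\le\exp(-\lambda\|\delta^*\|_2^2/8)$.*

An elementary calculation gives the normal benchmark.

**Proposition 1.** *Suppose that the data are normal with unknown means, and that the eigenvalues of $\Sigma_X$ and $\Sigma_Y$ lie in $[C_0^{-1},C_0]$. Let $n=\min(n_X,n_Y)\ge2$, and let $g$ be the gradient of $L_D$ evaluated at the unbiased sample covariance matrices. Then*

$$W_{ee}\le C\big(n^{-1}+n^{-2}\|\Delta^*\|_F^2\big),$$

*where $C$ depends only on $C_0$.*

To compare the two bounds, fix $\epsilon$, $\kappa$, $\lambda$ and a bound on $\tau_e$, and let $s$ coordinates change by amounts of constant order. Theorem 3 shows that $W_{ee}\le1$ requires

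$$N\ge c\min(p,e^{cs})$$

for some $c>0$, even when the changed edges are known. For the D-trace loss, a sample size of order $s^{1/2}$ is enough.

The reason for the contrast is geometric. In the normal model, the pooled sufficient statistic is unchanged by rotations that mix the observations. Under (F) or (C), it reveals the individual observations and hides only their group labels. When many edges change, the labels can be guessed, and almost no conditional information about $\delta$ remains.

Unlike the bounds of Gangrade et al. (2020), Theorem 3 holds at each parameter value. It concerns exactly unbiased procedures, and is not a minimax bound over all estimators.

## 4. Examples

*Example 1.* In the centred normal family, $m=-\Sigma/2$ and $V$ is the map $U\mapsto\Sigma U\Sigma/2$. With $K=\Sigma_X^{-1}+\Delta/2$, formula (2) gives

$$L_V=\tfrac12\operatorname{tr}\{(I-\Sigma_XK)(I-\Sigma_YK)\}=\tfrac14L_D(\Delta;\Sigma_X,\Sigma_Y).$$

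*Example 2.* Let $V(m)=\operatorname{diag}(m)+\gamma mm^\top$. This is the Poisson family for $\gamma=0$, the multinomial for $\gamma=-1$, and the negative multinomial for $\gamma>0$. Then

$$L_V=\alpha+\beta-\gamma\alpha\beta,\qquad \alpha=\sum_i\mu_i(e^{\delta_i/2}-1),\quad\beta=\sum_i\nu_i(e^{-\delta_i/2}-1).$$

For binary data, the stationarity equation is $e^\delta\mu(1-\nu)=\nu(1-\mu)$. Its weighted sum over strata defines the estimator of Mantel & Haenszel (1959), whose robustness to dependence was studied by Liang (1985).

*Example 3.* In the hyperbolic secant family, $V(m)=1+m^2$ and

$$2L_V=(1+\mu\nu)(1-\cos\delta)+(\mu-\nu)\sin\delta .$$

Hence $L_V$ need not be convex.

*Example 4.* Let $T$ take the values $(0,0),(1,0),(2,0),(0,1)$ with probabilities proportional to $1,2e^{\theta_1},e^{2\theta_1},e^{\theta_2}$. Here $V_{11}=m_1-m_1^2+m_1^2/\{2(1-m_2)\}$, so there is no direct loss. Put $b=\mu_1/2$, $c=\mu_2$ and $a=1-b-c$, and define $a',b',c'$ from $\nu$ in the same way. Substitution shows that $\delta^*$ is the unique solution of

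$$ab'=e^{\delta_1}ba',\qquad c'(a+e^{\delta_1}b)=e^{\delta_2}c\,(a'+e^{-\delta_1}b').$$

These equations are bi-affine and have a nonsingular Jacobian. A model can therefore have an estimating equation like that of Zhao et al. (2014) without having a loss like (1).

## 5. Discussion

Yuan et al. (2017) raise the problem of networks that depend on a continuous covariate. A direct loss is unbiased for a single pair, so it also applies to independent observations with parameters $\theta_0+Bz_i$. The expectation of $\sum_{i<j}L_V\{B(z_j-z_i);T(X_i),T(X_j)\}$ is stationary at the true $B$, whatever $\theta_0$ may be. For precision matrices this criterion is convex and quadratic. We have not studied its convergence rates.

Our results suggest that methods for large changes in discrete networks must accept some bias or restrict the individual networks. How little bias is enough remains to be determined. We also leave open which quadratic families have a convex direct loss.

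## Appendix: Technical proofs

### Derivatives of the variance function

In this subsection, $V$ is any smooth positive definite matrix function whose inverse is a Hessian. A variance function has this property, because $V^{-1}$ is the Hessian of the convex conjugate of $k$.

The letters $x,y,z,u,v,w$ denote vectors in $\mathbb R^d$, and $V_x,V_{xy},V_{xyz}$ denote directional derivatives in $m$. At each $m$, define

$$\langle u,v\rangle=u^\top V^{-1}v,\quad B_x=V_xV^{-1},\quad R_{xy}=V_{xy}V^{-1},\quad r(x,y;u,v)=\langle R_{xy}u,v\rangle .$$

For symmetric $C$, the matrix $CV^{-1}$ is self-adjoint in this inner product. In particular, $r$ is symmetric within each pair of arguments. We also have $\partial_zV^{-1}=-V^{-1}B_z$ and $\partial_zB_x=R_{xz}-B_xB_z$.

**Lemma 3.** *We have $B_xy=B_yx$, $r(x,y;u,v)=r(u,v;x,y)$ and*

$$R_{xz}y-R_{yz}x=(B_xB_y-B_yB_x)z. \tag{A1}$$

*If $V$ is quadratic, then also*

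$$r(B_wx,y;u,v)+r(x,B_wy;u,v)=r(x,y;B_wu,v)+r(x,y;u,B_wv). \tag{A2}$$

*Proof.* Since $V^{-1}$ is a Hessian, $(\partial_xV^{-1})y$ is symmetric in $x$ and $y$. This gives $B_xy=B_yx$, and differentiation in the direction $z$ gives (A1).

By (A1), the form $r(x,z;y,w)+\langle B_xz,B_yw\rangle$ is symmetric in $x,y$. It is also symmetric in $x,z$ and in $y,w$, so it is totally symmetric. Its second term is unchanged when the two pairs are exchanged, and hence so is $r$.

The last symmetry reads $u^\top V^{-1}V_{xy}V^{-1}v=x^\top V^{-1}V_{uv}V^{-1}y$. If $V$ is quadratic, then $V_{xy}$ and $V_{uv}$ are constant, and differentiation in the direction $w$ gives (A2). ∎

The next lemma is the main step in the proof of necessity.

**Lemma 4.** *Let $A(m)$ be an affine matrix function, with constant derivatives $\omega_x=\partial_xA$. Suppose that $\omega_xy=-\omega_yx$ and that $H=AV$ is symmetric.*

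*(a) We have $\omega_xy=B_xAy-B_yAx$.*

*(b) Let $x,y,u,v$ be eigenvectors of $A(m)$ with eigenvalues $\lambda_x,\lambda_y,\lambda_u,\lambda_v$. Then $r(x,y;u,v)=0$ unless $(\lambda_u,\lambda_v)$ is a rearrangement of $(\lambda_x,\lambda_y)$.*

*(c) If $H$ is a polynomial of degree at most two, then all third derivatives of $V$ vanish wherever $A$ is nonsingular.*

*Proof.* The matrix $A=HV^{-1}$ is self-adjoint, so at each point it has a basis of real eigenvectors.

(a) Put $\tilde\omega_x=B_xA-B_{Ax}$, so that $\tilde\omega_xy=B_xAy-B_yAx$. Both $\omega_x+AB_x=(\partial_xH)V^{-1}$ and $\tilde\omega_x+AB_x$ are self-adjoint. The form $\langle(\omega_x-\tilde\omega_x)y,z\rangle$ is therefore symmetric in $y,z$ and antisymmetric in $x,y$. Applying these two exchanges alternately, three times each, restores the arguments and changes the sign. Hence the form is zero.

(b) Differentiate (a) in the direction $z$, and use (a) again to replace $\omega_z$. This gives

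$$R_{xz}Ay-R_{yz}Ax=(B_xB_y-B_yB_x)Az.$$

For eigenvectors $x,y,z,w$, subtract $\lambda_z$ times (A1) and take the inner product with $w$:

$$(\lambda_y-\lambda_z)\,r(x,z;y,w)=(\lambda_x-\lambda_z)\,r(y,z;x,w). \tag{A3}$$

Replacing $(x,y,z,w)$ by $(z,w,x,y)$ and using the symmetries of $r$, we also get

$$(\lambda_w-\lambda_x)\,r(x,z;y,w)=(\lambda_z-\lambda_x)\,r(y,z;x,w).$$

The sum of these equations shows that $r(x,z;y,w)\ne0$ implies $\lambda_x+\lambda_z=\lambda_y+\lambda_w$. If $\lambda_y=\lambda_z$, then $\lambda_x=\lambda_w$ and the two pairs agree. Otherwise (A3) gives $r(y,z;x,w)\neq0$, so $\lambda_y+\lambda_z=\lambda_x+\lambda_w$ as well. Then $\lambda_x=\lambda_y$ and $\lambda_z=\lambda_w$, and again the pairs agree.

(c) Evaluation on eigenvectors, using (b) and $A^\top V^{-1}=V^{-1}A$, shows that at every point

$$AV_{xy}+V_{xy}A^\top=V_{Ax,y}+V_{x,Ay}.$$

This identity holds for all fixed $x,y$, so it can be differentiated:

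$$\begin{aligned}&AV_{xyz}+V_{xyz}A^\top-V_{Ax,y,z}-V_{x,Ay,z}\\&\qquad=-\omega_zV_{xy}-V_{xy}\omega_z^\top+V_{\omega_zx,y}+V_{x,\omega_zy}.\end{aligned}\tag{A4}$$

Since the third derivatives of $H=AV$ vanish,

$$AV_{xyz}=-(\omega_xV_{yz}+\omega_yV_{zx}+\omega_zV_{xy}). \tag{A5}$$

Sum (A4) over the cyclic permutations of $x,y,z$. The last two terms cancel in the sum, by antisymmetry of $\omega$. Substituting (A5) and its transpose, and dividing by two, we obtain

$$AV_{xyz}+V_{xyz}A^\top=V_{Ax,y,z}+V_{x,Ay,z}+V_{x,y,Az}. \tag{A6}$$

Now fix a point where $A$ is nonsingular. Suppose that $\zeta=u^\top V^{-1}V_{xyz}V^{-1}v\ne0$ for some eigenvectors $x,y,z,u,v$. By (A5),

$$\lambda_u\zeta=-\langle(\omega_xR_{yz}+\omega_yR_{zx}+\omega_zR_{xy})v,u\rangle .$$

The left side is nonzero, so (b) gives $\lambda_v\in\{\lambda_x,\lambda_y,\lambda_z\}$. By symmetry, the same holds for $\lambda_u$.

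Relabel $x,y,z$ so that $\lambda_v=\lambda_z$. Then (A6) gives $\lambda_u=\lambda_x+\lambda_y$. No eigenvalue is zero, so $\lambda_u$ differs from both $\lambda_x$ and $\lambda_y$. Hence $\lambda_u=\lambda_z=\lambda_v$.

Finally, multiply (A4) by $u^\top V^{-1}$ on the left and by $V^{-1}v$ on the right. Since $\lambda_u+\lambda_v-\lambda_x-\lambda_y=\lambda_u$, the result is

$$\lambda_u\zeta=-\langle\omega_zR_{xy}v,u\rangle-\langle\omega_zR_{xy}u,v\rangle+r(\omega_zx,y;u,v)+r(x,\omega_zy;u,v).$$

All four terms vanish by (b), because $\lambda_u=\lambda_v\notin\{\lambda_x,\lambda_y\}$. This contradicts $\zeta\ne0$. ∎

### Proof of Lemma 1 and Lemma 2

*Proof of Lemma 1.* The argument is in the spirit of Osband's principle; see Fissler & Ziegel (2016). Fix $\delta\in\mathcal D$ and put $g=\nabla_\delta\ell$. Let $\sigma$ be a finitely supported signed measure that annihilates $1$ and $T$.

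Take $P\in\mathcal P$ with $\theta_X+\delta\in\Theta$. Since $m(\theta_X+\delta)$ is interior to the convex hull of $T(\mathcal X)$, it is the mean of $T$ under some $Q\in\mathcal P$ whose support contains that of $\sigma$. For small $\varepsilon$, the measure $Q+\varepsilon\sigma$ is a distribution with the same mean. Thus (L1) gives $\iint g\,dP\,d\sigma=0$.

We may replace $P$ by its mixture with a small mass at any point $x$, so $\int g(\delta;x,y)\,d\sigma(y)=0$. As $\sigma$ was arbitrary, $g$ is affine in $T(y)$. By symmetry, it is affine in $T(x)$.

Choose $x_0,\ldots,x_d$ with affinely independent values of $T$, and let $b_0,\ldots,b_d$ be the barycentric coordinates. Set $L(\delta;\mu,\nu)=\sum_{i,j}b_i(\mu)b_j(\nu)\ell(\delta;x_i,x_j)$. Then $\ell-L\{\delta;T(x),T(y)\}$ has zero gradient on the convex set $\mathcal D$. ∎

*Proof of Lemma 2.* We use the orthogonality between polynomials of different degrees in a quadratic family (Morris, 1982; Pommeret, 1996), and include its short proof. For a polynomial $\phi$,

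$$E_m\{T_i\phi(T)\}=m_iE_m\phi(T)+\sum_jV_{ij}(m)\,\partial_jE_m\phi(T).$$

By induction, $E_m\phi(T)$ is a polynomial in $m$ of degree at most $\deg\phi$.

Fix $\nu$ and put $\theta_0=\theta(\nu)$. For $m=m(\eta)$ and $m'=m(\eta')$ near $\nu$, let

$$K(m,m')=E_{m'}(f_\eta/f_{\theta_0})=\exp\{k(\eta+\eta'-\theta_0)-k(\eta)-k(\eta')+k(\theta_0)\}.$$

An $m$-derivative of $f_\eta/f_{\theta_0}$ of order $j$, taken at $m=\nu$, is a polynomial in $T$ of degree at most $j$. The corresponding derivative of $K$ is therefore a polynomial in $m'$ of degree at most $j$. Since $K$ is symmetric, every term of its Taylor series has equal degrees in $m-\nu$ and $m'-\nu$. Consequently

$$(m-\nu)^\top\nabla_m\log K=(m'-\nu)^\top\nabla_{m'}\log K.$$

With $\mu=m(\eta+\eta'-\theta_0)$, we have $\nabla_m\log K=V(m)^{-1}(\mu-m)$, so this is the required identity. It extends by analyticity to the convex set of $(\eta,\eta')$ for which $\eta$, $\eta'$ and $\eta+\eta'-\theta_0$ lie in $\Theta$. ∎

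### Proof of Theorem 1 and Corollary 1

*Necessity.* Let $L$ be given by Lemma 1, and put $G=\nabla_\delta L$. Condition (L1) says that

$$G\{\theta(\nu)-\theta(\mu);\mu,\nu\}=0\qquad(\mu,\nu\in M). \tag{A7}$$

Define $A(m)=-\partial_\nu G(0;m,\nu)$ and $H(m)=\nabla^2_\delta L(0;m,m)$. Then $A$ is affine, and $H$ is symmetric of degree at most two.

Since $G(0;m,m)=0$, the bilinear part of $G(0;\mu,\nu)$ is antisymmetric, which gives $\omega_xy=-\omega_yx$. Differentiating (A7) in $\nu$ at $\nu=\mu$ gives $H=AV$. By (L2), the polynomial $\det A$ is not identically zero. Lemma 4(c) shows that the third derivatives of $V$ vanish on a dense subset of the convex set $M$. Hence $V$ is quadratic.

*Sufficiency.* Put $m=m(\eta)$, $a=\mu-m$ and $b=\nu-m$, and evaluate $B$, $r$ and the inner product at $m$. Lemma 3 gives

$$\nabla_\eta F(\eta;\mu,\nu)=-a-(I+B_a)b. \tag{A8}$$

If $\mu=m(\eta-\xi)$ and $\nu=m(\eta+\xi)$, Lemma 2 shows that $F$ is symmetric about $\eta$. In that case

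$$a=-(I+B_a)b. \tag{A9}$$

We claim that $I+B_a$ is nonsingular whenever $\eta\pm\xi\in\Theta$. Otherwise, since $a=0$ at $\xi=0$, we can shrink $\xi$ until the smallest eigenvalue of $B_a$ is exactly $-1$. Let $w$ be a corresponding eigenvector.

By (A9), $a$ is a sum of eigenvectors of $B_a$ with eigenvalues greater than $-1$. For two such eigenvectors $u,v$, identity (A2) applied to $B_a$ gives $r(w,w;u,v)=0$. Hence $r(a,a;w,w)=0$. Taylor's formula for $V$ is exact, so $z=V(m)^{-1}w$ satisfies

$$z^\top V(\mu)z=\langle(I+B_a)w,w\rangle+\tfrac12r(a,a;w,w)=0.$$

This is impossible because $V(\mu)$ is positive definite, and the claim follows.

Now let $\theta_X+\delta\in\Theta$, and put $\eta=\theta_X+\delta/2$ and $\nu_\delta=m(\theta_X+\delta)$. By (A8) and (A9), for every $\nu$,

$$\nabla_\delta L_V(\delta;\mu,\nu)=\tfrac12(I+B_a)(\nu_\delta-\nu). \tag{A10}$$

This vanishes exactly when $\delta=\delta^*$. When $\nu=\nu_\delta$, the Hessian at $\delta$ is $\mathcal H(\delta)=(I+B_a)V(\nu_\delta)/2$. This matrix is symmetric, nonsingular and continuous on the convex set $\Theta-\theta_X$, and $\mathcal H(0)=V(\mu)/2$. It is therefore positive definite throughout. This proves (b), (L1) and (L2).

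To complete (a), take $\delta\ne\delta^*$ in $\Theta-\theta_X$. For $0\le\tau\le1$, put $\nu(\tau)=\nu+\tau(\nu_\delta-\nu)\in M$ and $\delta(\tau)=\theta\{\nu(\tau)\}-\theta_X$. Then $\nu(\tau)-\nu=\tau V\{\nu(\tau)\}\dot\delta(\tau)$, and (A10) gives

$$\frac{d}{d\tau}L_V\{\delta(\tau);\mu,\nu\}=\tau\,\dot\delta(\tau)^\top\mathcal H\{\delta(\tau)\}\dot\delta(\tau)>0\qquad(\tau>0).$$

Thus the loss is larger at $\delta$ than at $\delta^*$. ∎

*Proof of Corollary 1.* The normal family has the loss (1). Conversely, suppose that a direct loss exists, so that $V$ is quadratic.

The convex set $\Theta$ is invariant under sign changes and permutations of the nodes. It therefore contains a parameter at which the nodes are independent and identically distributed. After tilting and rescaling, we may assume that $h$ is a probability measure with unit variance and that $0\in\Theta$.

Write the exponent as $\sum_{j\le l}\theta_{jl}x_jx_l$, and let $m_{jl}=E(x_jx_l)$. The cumulant

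$$c_4=E(x_1x_2x_3x_4)-m_{12}m_{34}-m_{13}m_{24}-m_{14}m_{23}$$

is a polynomial in $m$ of degree at most two. Near $\theta=0$, we have $m_{jl}=\theta_{jl}+O(\|\theta\|^2)$ for $j<l$, and

$$E(x_1x_2x_3x_4)=\theta_{12}\theta_{34}+\theta_{13}\theta_{24}+\theta_{14}\theta_{23}+O(\|\theta\|^3).$$

Hence $c_4=O(\|\theta\|^3)$, which forces $c_4\equiv0$.

Take $\theta_{11}=a$ and $\theta_{12}=\theta_{13}=\theta_{14}=b$, with all other parameters zero. Let $\sigma_j(a)$ be the $j$th moment of the distribution proportional to $e^{ax^2}h(dx)$. To leading order in $b$, we have $E(x_1x_2x_3x_4)=b^3\sigma_4$, $m_{1j}=b\sigma_2$ and $m_{jl}=b^2\sigma_2$ for distinct $j,l\in\{2,3,4\}$. Thus $\sigma_4=3\sigma_2^2$ for all small $a$, which excludes the Ising model.

It follows that $\sigma_2'=\sigma_4-\sigma_2^2=2\sigma_2^2$, so $\sigma_2(a)=(1-2a)^{-1}$. Hence $x^2$ has the $\chi_1^2$ distribution under $h$. Since $h$ is symmetric, it is normal. ∎

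### Proof of Theorem 2

By Lemma 1, we can write

$$L=c_1(\Delta)+\operatorname{tr}\{G_1(\Delta)\Sigma_X\}+\operatorname{tr}\{G_2(\Delta)\Sigma_Y\}+\beta_\Delta(\Sigma_X,\Sigma_Y),$$

where $G_1,G_2$ are symmetric and $\beta_\Delta$ is bilinear. Let $\partial_U$ denote differentiation in $\Delta$ along a symmetric matrix $U$. For positive definite $S$ and small $\varepsilon>0$, apply (L1) with

$$\Sigma_X=\varepsilon S,\qquad\Sigma_Y=(\Sigma_X^{-1}+\Delta)^{-1}=\varepsilon S-\varepsilon^2S\Delta S+O(\varepsilon^3).$$

The terms of orders $1$ and $\varepsilon$ show that $c_1$ and $G_1+G_2$ are constant. The term of order $\varepsilon^2$ gives

$$\operatorname{tr}\{(\partial_UG_1)S\Delta S\}+\partial_U\beta_\Delta(S,S)=0. \tag{A11}$$

Differentiate along $U'$ and use the symmetry of second derivatives. With $\mathcal JU=\partial_UG_1$, we find that $\operatorname{tr}\{(\mathcal JU)SU'S\}$ is symmetric in $U,U'$. Taking $S=I$ shows that $\mathcal J$ is self-adjoint for the trace inner product. Hence $\mathcal J(SUS)=S(\mathcal JU)S$.

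By continuity we may take $S=xx^\top$, and with $U=I$ this shows that every nonzero $xx^\top$ is an eigenvector of $\mathcal J$. Non-orthogonal eigenvectors have equal eigenvalues, so $\mathcal J=f(\Delta)\,\mathrm{id}$ for a scalar function $f$. Symmetry of the second derivatives of $G_1$ gives $(\partial_{U'}f)U=(\partial_Uf)U'$. Since $p\ge2$, the matrices $U,U'$ can be chosen linearly independent, so $f$ is constant.

Replacing $L$ by $L+fL_D$, we may assume that $G_1$ and $G_2$ are constant. By (A11), $\partial_U\beta_\Delta$ is then antisymmetric. The term of order $\varepsilon^3$ gives $\partial_U\beta_\Delta(S,S\Delta S)=0$. Differentiating as before shows that $\partial_U\beta_\Delta(S,SU'S)$ is symmetric in $U,U'$.

Fix $\Delta$. Define operators on symmetric matrices by $\operatorname{tr}[\{A(S)S'\}U]=\partial_U\beta_\Delta(S,S')$ and $V(S)U=SUS$. The inverse of $V$ is the Hessian of $-\log\det S$, and we have just verified the hypotheses of Lemma 4.

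At the point $S$, linearity gives $\omega_S=A(S)$, antisymmetry gives $A(S)S=0$, and homogeneity gives $B_S=2\,\mathrm{id}$. Lemma 4(a) with $x=S$ now reads $A(S)=2A(S)$. Hence $A=0$, and $\beta_\Delta$ does not depend on $\Delta$. ∎

### Proof of Theorem 3 and Proposition 1

Let $x_{ij}$ be the value of node $j$ in observation $i$ of the pooled sample, and let $S=\sum_{i=1}^NT(x_i)$. Split the nodes into two halves, each of size at least $\lfloor p/2\rfloor$.

Call $a\in\mathbb R^N$ a *solution* for a half if $\sum_ia_i=1$ and $\sum_ia_it(x_{ij})\in t(\mathcal A)$ for every node $j$ in that half. The coordinate vectors are trivial solutions, and every other solution has at least two nonzero entries. Let $\mathcal G$ be the event that both halves have only trivial solutions. The finite case of the next lemma is related to the theorem of Odlyzko (1988) on spans of random sign vectors.

**Lemma 5.** *We have $\operatorname{pr}(\mathcal G^c)\le\pi$. If a data set lies in $\mathcal G$, then every data set with the same $S$ has the same features $t(x_{ij})$, up to a permutation of the observations.*

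*Proof.* Under (F), let $C=t_1(\mathcal A)$. Reveal the nodes of one half in turn, imposing the constraints $\sum_ia_it_1(x_{ij})\in C$. Starting from the hyperplane $\sum_ia_i=1$, we keep a list of affine subspaces whose union contains all nontrivial solutions. A subspace is discarded if it is a single coordinate vector. We give weight $(2\kappa)^l$ to a subspace of dimension $l$.

Each listed subspace contains a point $a$ with two nonzero entries, say $a_1$ and $a_2$. The set $a_1C+a_2C$ has at least $2\kappa-1>\kappa$ elements. Given the earlier nodes, the observations are independent and each value in $C$ has probability at least $\epsilon$. Thus $a$ violates the next constraint with conditional probability at least $\epsilon^2$.

When this happens, the subspace disappears or splits into $\kappa$ subspaces of dimension $l-1$, so its weight is at least halved. Its weight never increases. The expected final weight is therefore at most $(2\kappa)^{N-1}(1-\epsilon^2/2)^{\lfloor p/2\rfloor}$. Markov's inequality and a union bound over the two halves give $\operatorname{pr}(\mathcal G^c)\le\pi$.

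Under (C), put $\tilde t=(t_1,t_2)$ and fix a compact interval $K\subset\mathcal A$. For $a$ with $\sum_ia_i=1$ and, say, $a_1a_2\neq0$, let

$$Z_a=\Big\{z\in K^N:\sum_ia_i\tilde t(z_i)\in\tilde t(K)\Big\}.$$

By minimality, $1,t_1,t_2$ are linearly independent. The analytic function $\det\{\tilde t'(z_1),\tilde t'(z_2)\}$ is thus nonzero almost everywhere, so $z\mapsto\sum_ia_i\tilde t(z_i)$ is almost everywhere a submersion. The curve $\tilde t(K)$ is null in the plane, and hence $Z_a$ is null.

The sets $Z_a$ form a globally subanalytic family. Such a set is null exactly when its dimension is less than that of the ambient space. Moreover, the union of such a family has dimension at most the largest dimension of its members plus the dimension of the parameter set (van den Dries, 1998, Ch. 4).

For a half with $p'\ge N$ nodes, the union over $a$ of the products $Z_a^{p'}$ thus has dimension at most $(N-1)(p'+1)<Np'$, and is null. Exhausting $\mathcal A$ by countably many intervals $K$ gives $\operatorname{pr}(\mathcal G^c)=0$.

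For the second assertion, let $\Phi_1$ and $\Phi_2$ be the matrices whose $i$th rows list the constant $1$ and the features of observation $i$ in the respective halves. On $\mathcal G$ both have rank $N$, since a linear relation among the rows would give a line of solutions. The statistic $S$ determines $\Phi_1^\top\Phi_2$, which therefore has rank $N$.

Another data set with the same $S$ must have a matrix $\Phi_1'$ of rank $N$ with the same row space as $\Phi_1$. Each row of $\Phi_1'$ then defines a solution, and so is a row of $\Phi_1$. After a permutation, $\Phi_1'=\Phi_1$. Then $\Phi_1^\top\Phi_2'=\Phi_1^\top\Phi_2$ gives $\Phi_2'=\Phi_2$. ∎

*Proof of Theorem 3.* The first step follows Godambe (1976). Put $U=\sum_jT(Y_j)$ and $g=g(\delta_I^*)$. The joint density is proportional to $\exp(\theta^\top S+\delta^\top U)$. Unbiasedness for $\theta$ in an open set and uniqueness of Laplace transforms give $E(g\mid S)=0$. Differentiating the unbiasedness identity in $\delta_I$ gives $\Gamma=-\operatorname{cov}(g,U_I)$.

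Thus $\psi=-(\Gamma^{-1}g)_e$ satisfies $E(\psi\mid S)=0$, $E(\psi U_e)=1$ and $E\psi^2=W_{ee}$. For any square-integrable function $\hat U$ of $S$, the Cauchy–Schwarz inequality gives

$$1\le W_{ee}\,E(U_e-\hat U)^2. \tag{A12}$$

Choose

$$\hat U=1_{\mathcal G}\sum_{i=1}^NT_e(x_i)\,1\{f_Y(x_i)>f_X(x_i)\}.$$

By Lemma 5, this Borel function is constant on the level sets of $S$, so it is a measurable function of $S$.

On $\mathcal G$, the difference $U_e-\hat U$ is a signed sum of $T_e$ over the observations that the likelihood ratio assigns to the wrong group. Each of its $N$ terms has second moment at most $\int T_e^2(f_Xf_Y)^{1/2}=\tau_e\rho$. The event $\mathcal G^c$ is null under (C), while $|U_e|\le N$ under (F). Hence $E(U_e-\hat U)^2\le N^2(\tau_e\rho+\pi)$, and (A12) gives the variance bound.

Finally, $-\log\rho=\{k(\theta_X)+k(\theta_Y)\}/2-k\{(\theta_X+\theta_Y)/2\}$, which is at least $\lambda\|\delta^*\|_2^2/8$ by strong convexity. ∎

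*Proof of Proposition 1.* Put $E_X=\hat\Sigma_X-\Sigma_X$ and $E_Y=\hat\Sigma_Y-\Sigma_Y$. The derivative of the loss at $\Delta^*$ along a symmetric matrix $U$ is

$$\operatorname{tr}\{U(-E_X\Sigma_X^{-1}\Sigma_Y+\Sigma_X\Sigma_Y^{-1}E_Y+E_X\Delta^*E_Y)\}.$$

For any fixed matrix $K$, the Wishart covariance formula gives $\operatorname{var}\operatorname{tr}(KE_X)\le2C_0^2\|K\|_F^2/(n-1)$, and likewise for $E_Y$. The first two terms thus have variance at most $C\|U\|_F^2/n$.

Applied to each entry, the same bound gives $E\|\Delta^*E_YU\|_F^2\le C\|\Delta^*\|_F^2\|U\|_F^2/n$. Conditioning on $E_Y$ then bounds the variance of the third term by $C\|\Delta^*\|_F^2\|U\|_F^2/n^2$. The expected Hessian satisfies $\operatorname{tr}(U\Sigma_XU\Sigma_Y)\ge C_0^{-2}\|U\|_F^2$. These bounds on $J$ and $\Gamma$ give the result. ∎

## References

Barndorff-Nielsen, O. (1978). *Information and Exponential Families in Statistical Theory*. Wiley.

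Casalis, M. (1991). Les familles exponentielles à variance quadratique homogène sont des lois de Wishart sur un cône symétrique. *C. R. Acad. Sci. Paris* I **312**, 537–40.

Casalis, M. (1996). The $2d+4$ simple quadratic natural exponential families on $\mathbb R^d$. *Ann. Statist.* **24**, 1828–54.

Fazayeli, F. & Banerjee, A. (2016). Generalized direct change estimation in Ising model structure. arXiv:1606.05302.

Fissler, T. & Ziegel, J. F. (2016). Higher order elicitability and Osband's principle. *Ann. Statist.* **44**, 1680–707.

Gangrade, A., Nazer, B. & Saligrama, V. (2020). Limits on testing structural changes in Ising models. arXiv:2011.03678.

Godambe, V. P. (1976). Conditional likelihood and unconditional optimum estimating equations. *Biometrika* **63**, 277–84.

Hellstern, M., Kim, B. & Shojaie, A. (2026). Assumption-lean inference for spectral differential network analysis of high-dimensional time series. arXiv:2609.13609.

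Jiang, B., Wang, X. & Leng, C. (2018). A direct approach for sparse quadratic discriminant analysis. *J. Mach. Learn. Res.* **19**. arXiv:1510.00084.

Kim, B., Liu, S. & Kolar, M. (2021). Two-sample inference for high-dimensional Markov networks. *J. R. Statist. Soc.* B **83**, 939–62.

Liang, K.-Y. (1985). Odds ratio inference with dependent data. *Biometrika* **72**, 678–82.

Liang, K.-Y. & Qin, J. (2000). Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. *J. R. Statist. Soc.* B **62**, 773–86.

Liu, S., Suzuki, T., Relator, R., Sese, J., Sugiyama, M. & Fukumizu, K. (2017). Support consistency of direct sparse-change learning in Markov networks. *Ann. Statist.* **45**, 959–90.

Mantel, N. & Haenszel, W. (1959). Statistical aspects of the analysis of data from retrospective studies of disease. *J. Nat. Cancer Inst.* **22**, 719–48.

Morris, C. N. (1982). Natural exponential families with quadratic variance functions. *Ann. Statist.* **10**, 65–80.

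Na, S., Kolar, M. & Koyejo, O. (2021). Estimating differential latent variable graphical models with applications to brain connectivity. *Biometrika* **108**, 425–42.

Odlyzko, A. M. (1988). On subspaces spanned by random selections of $\pm1$ vectors. *J. Combin. Theory* A **47**, 124–33.

Pommeret, D. (1996). Orthogonal polynomials and natural exponential families. *Test* **5**, 77–111.

Savage, L. J. (1971). Elicitation of personal probabilities and expectations. *J. Am. Statist. Assoc.* **66**, 783–801.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

Xu, P. & Gu, Q. (2016). Semiparametric differential graph models. *Adv. Neural Info. Proces. Syst.* **29**, 1064–72.

Yuan, H., Xi, R., Chen, C. & Deng, M. (2017). Differential network analysis via lasso penalized D-trace loss. *Biometrika* **104**, 755–70. arXiv:1511.09188.

Zhang, T. & Zou, H. (2014). Sparse precision matrix estimation via lasso penalized D-trace loss. *Biometrika* **101**, 103–20.

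Zhao, B., Ma, C. & Kolar, M. (2024). Trans-Glasso: a transfer learning approach to precision matrix estimation. arXiv:2411.15624.

Zhao, S. D., Cai, T. T. & Li, H. (2014). Direct estimation of differential networks. *Biometrika* **101**, 253–68.
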